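# Two Targets Are Decidable, Three Are Not: Optimal Expected Detection Time in Adversarial Patrolling

Claude

*Autonomous unpublished manuscript*

## Abstract

A Defender walks through a directed graph, and an Attacker who watches the walk chooses when and where to strike. In the model of Klaška, Kučera, Musil, and Řehák, the damage is the expected time until the attacked target is visited, weighted by its cost. Optimal strategies are known to exist, and finite memory comes arbitrarily close to the optimum. We study the optimum itself. With at most two targets, some optimal strategy uses a number of memory elements per vertex that is linear in the number of edges. For rational costs, the value can then be compared with a rational threshold in polynomial space. With three targets, this comparison is *undecidable*, even if all costs and all traversal times equal one. In the same class of graphs, optimal strategies may need infinite memory, it is undecidable whether finite memory suffices, and when it does, the amount needed has no computable bound.

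## 1 Introduction

Security games ask how to use scarce protective resources against an adversary who studies them before acting [14]. In *adversarial patrolling*, the resource is a Defender moving through a graph, and the Attacker sees both the Defender's strategy and its past moves.

Klaška, Kučera, Musil, and Řehák [9] introduced a variant for attacks, such as fires or leaks, whose damage accumulates until they are found. They proved that an optimal strategy exists and that finite-memory strategies approach its value. They also gave a gradient method for optimizing a strategy with a prescribed amount of memory.

Their theorems leave two basic questions. *Is the optimum attained with finite memory? Can an algorithm tell whether a required level of protection is achievable?* The first question underlies the memory assignment problem, which has been identified as the main bottleneck of the synthesis tools [11].

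One might expect positive answers. The terrain has no random transitions, the Attacker cannot influence the walk, and the objective involves only expected hitting times. We show that the answers are positive for two targets and negative for three.

**Our results** are as follows.

- With at most two targets, there is an optimal strategy with at most $4|E|$ memory elements per vertex. For rational costs, the value is algebraic and the threshold problem is in PSPACE (Theorem 3.1).
- With three targets, unit costs, and unit traversal times, the threshold problem is $\Pi^0_1$-complete, and hence undecidable (Theorem 4.1a).
- For the same graphs, finite memory need not suffice, and it is undecidable whether it does, even when the value is given. The size of a smallest optimal finite-memory strategy has no computable bound. These statements hold even if the memory is hidden from the Attacker (Theorem 4.1b,c).

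The negative results concern directed graphs and exact optimality. They do not rule out approximation.

The proofs track how much delay each target can still tolerate. With two targets, the achievable trade-offs form polygons with few corners. With three, we build a graph that forces the Defender to keep the three tolerances on a strictly convex curve. The position on the curve stores the configuration of a counter machine.

### 1.1 Related work

The objective of [9] belongs to the recurrent reachability objectives of [10], a class whose optimization is NP-hard. Kůr, Musil, and Řehák [11] give a heuristic for assigning memory. In the older model where attacks have deadlines, the existence of a perfect patrol is PSPACE-complete [7], and finite memory is sufficient for approximation [3, 8]. We know of no earlier result settling either of our two questions for expected detection time.

Several of our tools have precedents. Describing strategies by a greatest fixed point of sets of promised payoffs goes back to Abreu, Pearce, and Stacchetti [1]. Convex sets of payoffs are also used for multi-objective stochastic games, where infinite memory can be needed and achievability by deterministic strategies is undecidable [5]. Synthesis for Markov decision processes with PCTL objectives is undecidable as well [2].

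The closest technique is that of Chodil and Kučera [6], who encode a counter by extreme points of a convex set, so that averaging cannot corrupt it. Monniaux [13] uses a parabola for a related purpose. Storing counters in exponents is due to Minsky [12]. In our setting no formula can prescribe a probability. Every probability must be forced by the same three inequalities, and most of our work goes into achieving this.

## 2 The Model

Sections 2.1–2.3 recall the model of [9]. Vectors are compared coordinatewise, and $\mathbf 1$ is the all-ones vector.

### 2.1 Terrain model

A *patrolling graph* consists of a finite, strongly connected directed graph $(V,E)$ with $E\ne\emptyset$, a non-empty set $T\subseteq V$ of *targets*, positive integer traversal times $\mathit{tm}(e)$, and positive target costs $\alpha(\tau)$. A *history* is a finite path.

### 2.2 Defender and Attacker

A *Defender's strategy* $\gamma$ maps each history to a distribution over the successors of its last vertex. Once an initial vertex is fixed, we call a history *eligible* if it has positive probability.

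A *regular*, or *finite-memory*, strategy is a Markov chain on finitely many *augmented vertices* $(v,m)$, where $m$ is a memory element, whose transitions follow the edges of the graph. We allow real probabilities and randomized memory updates. Started in an augmented vertex, such a chain induces a strategy in the previous sense.

The Attacker sees the visited vertices $v_1,\dots,v_n$ and the edge $(v_n,v_{n+1})$ that the Defender has just started to traverse. An *Attacker's strategy* $\pi$ uses this information to attack at most once.

### 2.3 Protection value

If $\tau$ is attacked at that moment, the *detection time* is the traversal time of $v_n,\dots,v_k$, where $k>n$ is the first index with $v_k=\tau$. It is infinite if there is no such index. The damage $\mathcal D^\pi$ is $\alpha(\tau)$ times the detection time, or zero if there is no attack. Put

$$
\operatorname{Val}(\gamma)=\min_v\sup_\pi \mathbb E^{\gamma,v}[\mathcal D^\pi],
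\qquad
\operatorname{Val}=\inf_\gamma\operatorname{Val}(\gamma).
$$

For regular strategies, the minimum is over initial augmented vertices. By [9, Theorem 3.1], every patrolling graph has an *optimal* strategy, that is, one with $\operatorname{Val}(\gamma)=\operatorname{Val}$.

### 2.4 Slack vectors

Fix $c>0$ and put $d_\tau=c/\alpha(\tau)$. For an eligible history $h$ with at least one edge, let $s_\tau(h)$ be $d_\tau$ minus the expected detection time, given $h$, of an attack on $\tau$ launched at the start of the last edge of $h$. We call $s(h)$ the *slack vector* on that edge. A strategy, with its initial vertex, is *$c$-safe* if all its slack vectors are non-negative. Its value is then at most $c$.

If $h$ ends with $e=(u,v)$, then

$$
s(h)+\mathit{tm}(e)\mathbf 1=R_v\Big(\sum_{v'}\gamma(h)(v')\,s(hv')\Big). \tag{1}
$$

Here $R_v$ replaces coordinate $v$ by $d_v$ if $v\in T$, and is the identity otherwise. We call (1) the *arrival vector* at $v$.

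The next lemma follows an argument in the proof of [9, Theorem 3.2].

**Lemma 2.1.** *An optimal strategy, started where its value is attained, is $c$-safe for every $c\ge\operatorname{Val}$.*

*Proof.* Suppose that attacking $\tau$ after an eligible $h$ gives expected damage above $\operatorname{Val}$. The Attacker makes this attack if $h$ occurs. If the walk deviates from $h$, the Attacker plays against the remaining strategy so as to gain at least $\operatorname{Val}-\epsilon$, which is possible by the definition of $\operatorname{Val}$. For small $\epsilon$ the total exceeds $\operatorname{Val}$, a contradiction. ∎

For a family $K=(K_e)_{e\in E}$ of subsets of the box $\prod_\tau[0,d_\tau]$, let $K_v$ be the convex hull of the sets $K_e$ on edges leaving $v$. For $e=(u,v)$, define

$$
\mathcal F(K)_e=\{s\ge0:\ s+\mathit{tm}(e)\mathbf 1\le R_v(\bar s)\text{ for some }\bar s\in K_v\}.
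$$

The family is *self-supporting* if $K_e\subseteq\mathcal F(K)_e$ for all $e$. It is *non-empty* if some $K_e$ is non-empty.

**Lemma 2.2.** *We have $\operatorname{Val}\le c$ iff there is a non-empty self-supporting family. A finite such family gives a $c$-safe regular strategy whose memory elements at $v$ are the vectors $s+\mathit{tm}(e)\mathbf 1$, where $e$ enters $v$ and $s\in K_e$.*

*Proof.* If $\operatorname{Val}\le c$, the slack vectors of an optimal strategy form such a family, by Lemma 2.1 and (1).

Conversely, for each listed memory element fix a convex combination witnessing self-support. The Defender draws a pair $(e',s')$ from this combination, traverses $e'$, and stores $s'+\mathit{tm}(e')\mathbf 1$. By induction on $n$, once $(e,s)$ has been drawn, the expected time spent in the next $n$ moves before reaching $\tau$ is at most $d_\tau-s_\tau$. Letting $n\to\infty$ proves safety, even if the memory is visible. ∎

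Iterating $\mathcal F$ from the full boxes gives a decreasing sequence of families of polytopes. By compactness and Carathéodory's theorem, their intersection $K^*$ is a fixed point. It contains every self-supporting family. Its sets are compact, convex, and downward closed in the non-negative orthant.

Thus $\operatorname{Val}>c$ iff some iterate is empty. For rational data the iterates are computable, so the problem "$\operatorname{Val}\le c$" belongs to $\Pi^0_1$.

## 3 Finite-Memory Defender's Strategies for Two Targets

**Theorem 3.1.** *Every patrolling graph with at most two targets has an optimal regular strategy with at most $4|E|$ memory elements per vertex. For such graphs with rational costs, $\operatorname{Val}$ is algebraic, and deciding $\operatorname{Val}\le c$ for rational $c$ is in PSPACE.*

*Proof.* Let $c\ge\operatorname{Val}$. With one target, the maxima of the non-empty intervals $K^*_e$ form a self-supporting family with at most one point per edge.

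Now suppose there are two targets. A *corner* of a compact convex set is a point that is both extreme and Pareto-maximal. Every point of the set is dominated by a convex combination of corners. Hence the corners of the sets $K^*_e$ form a self-supporting family.

The *ends* of $K_e^*$ are its lexicographic maxima for the two orders of the coordinates. There are at most $2|E|$ ends in total.

Let $s$ be a corner of $K_e^*$ that is not an end, where $e=(u,v)$. Then $v\notin T$, since otherwise $K^*_e$ would be a rectangle. So

$$
K_e^*=(K_v^*-\mathit{tm}(e)\mathbf 1)\cap\mathbb R_{\ge0}^2 .
$$

Both coordinates of $s$ are positive, because a Pareto-maximal point on an axis is an end. Being a corner of a convex set is a local property. Therefore $s+\mathit{tm}(e)\mathbf 1$ is a corner of $K_v^*$, and hence of $K^*_{e'}$ for some edge $e'$ leaving $v$.

This step increases both coordinates by at least one, so repeating it leads to an end. Thus every corner of any $K_e^*$ or $K_v^*$ lies on a line of direction $\mathbf 1$ through an end. Such a line contains at most one Pareto-maximal point of a given set. Each set therefore has at most $2|E|$ corners.

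Each memory element supplied by Lemma 2.2 at $v$ is a corner of $K_v^*$ or comes from an end. There are at most $4|E|$ of them, and $c=\operatorname{Val}$ gives the first claim.

We have also shown that $\operatorname{Val}\le c$ iff there is a non-empty self-supporting family with at most $2|E|$ points per edge. This is an existential sentence over the reals of polynomial length, and such sentences are decidable in PSPACE [4]. With $c$ left free, it defines the half-line $[\operatorname{Val},\infty)$ using rational coefficients, so $\operatorname{Val}$ is algebraic. ∎

## 4 Undecidability for Three Targets

**Theorem 4.1.** *Consider patrolling graphs with three targets in which all costs and traversal times equal $1$.*

*(a) Deciding whether $\operatorname{Val}\le c$ for a given integer $c$ is $\Pi_1^0$-complete.*

*(b) Some such graph has no optimal regular strategy.*

*(c) The existence of an optimal regular strategy is undecidable, even when $\operatorname{Val}$ is given. Among the graphs that have one, no computable function of $|V|$ bounds the least number of augmented vertices needed.*

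We first describe simple programs that operate on one number (Section 4.1). We then simulate them by patrolling graphs (Sections 4.2–4.6) and deduce the theorem (Section 4.7).

Until Section 4.7, traversal times may be positive rationals. The targets are $1,2,3$, taken modulo $3$, and have cost $1$. We fix $c=21$, and *safe* means $21$-safe.

### 4.1 Programs

A *program* has finitely many states, some of them *accepting*, and a distinguished non-accepting state $\mathsf{gen}$. It has finitely many *rules* $p\xrightarrow{\rho}(p',p'')$ with rational multipliers $\rho$, at least one for each state. One of them is the *loop rule*

$$
\mathsf{gen}\xrightarrow{1/\rho_0}(\mathsf{gen},p''),\qquad \rho_0>1,\quad p''\ne\mathsf{gen}.
$$

All other rules are *ordinary*: they have $\rho>1$ and no $\mathsf{gen}$ on the right.

A *winning set* is a set of configurations $(p,x)$, with $x$ positive and bounded, that contains $(\mathsf{gen},1)$. Each of its members must satisfy one of two conditions:

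- $p$ is accepting and $x=1$;
- for some rule $p\xrightarrow{\rho}(p',p'')$, both $(p',\rho x)$ and $(p'',\rho x)$ belong to the set.

Ordinary multipliers exceed one, so every member with $p\neq\mathsf{gen}$ reaches acceptance through a finite tree of rules. We say that a configuration with such a tree *wins*. In particular, it has $x\le1$. Hence we may assume $x\le 1$ throughout a winning set.

### 4.2 Stages, blocks, and forks

For small parameters $\nu=(\nu_1,\nu_2)\ge0$, the intended arrival vectors at the targets are

$$
A_1=(21,14,7),\qquad A_2=(7-\nu_1,21,14),\qquad A_3=(14-\nu_1,7-\nu_2,21).
$$

Most non-target vertices have a *type* $i$, taken modulo $3$, and an *entry time*, which is the traversal time of all their incoming edges. On an edge entering a vertex of type $i$, we write the slack vector as

$$
(s_i,s_{i+1},s_{i+2})=(\xi,\ 9+w,\ 6+g),\qquad z=(w,g),\qquad |z|=|w|+|g|.
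$$

We identify $z$ with the slack vector having $\xi=0$.

A *port* is a non-empty set of vertices of one type. To *link* a vertex to a port is to add an edge to each of its members. We use three components.

- A *stage* of type $i$ is a vertex with entry time $t$ and an *exit* edge of time $t'$ to target $i+1$. The *standard* times are $(t,t')=(3,5)$.
- A *block* of type $i$ is a path of six stages of types $i,\dots,i+5$. Its first stage belongs to a port, its *output*. Its last stage is linked to a port of type $i$, its *input*. These names reflect that slack is computed against the direction of the walk.
- A *fork* of type $i$ is a vertex with a small entry time $\theta$. It is linked to a port of type $i$ and a port of type $i+1$, both consisting of first stages of blocks.

Every port is either a single fork or a set of first stages of blocks.

Fix a safe strategy and an eligible history $h$ whose last edge enters a block. Number the stages $0,\dots,5$. For $0\le n\le6$, let $P_n$ be the probability, given $h$, that none of the first $n$ exits is taken. Let $S_n$ be the sum of the slack vectors of the corresponding $n$-edge extensions of $h$, weighted by their conditional probabilities. In the coordinates of the vertex being entered, write

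$$
S_n=(\xi_n,\ 9P_n+w_n,\ 6P_n+g_n),\qquad z_n=(w_n,g_n).
$$

If $\tau_n$ is the exit target of stage $n$, then (1) gives

$$
S_n+t_nP_n\mathbf 1=S_{n+1}+(P_n-P_{n+1})(A_{\tau_n}-t_n'\mathbf 1)-N_n. \tag{2}
$$

Here $N_n$ is $P_n-P_{n+1}$ times the amount by which $A_{\tau_n}$ exceeds the actual arrival vector. For standard times, $\nu=0$, and $N_n\ge0$, this reads

$$
\xi_n\le g_{n+1}-P_n+4P_{n+1},\qquad
w_n\le \xi_{n+1}+4P_n-16P_{n+1},\qquad
g_n\le w_{n+1}. \tag{3}
$$

Adding these with weights $4,1,1$ for $n=0$ and $4,1,4$ for $n=1$ gives

$$
w_0+g_0+4\xi_0+3\xi_1\le 4(w_2+g_2)+\xi_2. \tag{4}
$$

When all $\xi_n$ and $N_n$ vanish, (2) expresses $(P_0,z_0)$ linearly in $(P_6,z_6)$. Thus $z_0=\Phi(z_6/P_6)$ for a projective map $\Phi$, the *map of the block*. For $\nu=0$, a standard stage acts by $(w,g)\mapsto(4g,w)/(4+g)$. The standard block therefore has the map

$$
\Phi_*=\Lambda H_\kappa\Lambda^{-1},\qquad
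\kappa=\tfrac1{64},\qquad H_k(z)=kz,\qquad \Lambda(z)=\frac{z}{1-(w+4g)/12}.
$$

We compare projective maps by their coefficients, normalizing the constant term of the denominator to one.

**Lemma 4.2.** *For rational $(\Phi,\nu)$ sufficiently close to $(\Phi_*,0)$, one can compute a block of any given type with rational times and map $\Phi$. Its times tend to the standard ones as $(\Phi,\nu)\to(\Phi_*,0)$.*

*Proof.* Choose four consecutive stages of types $1,2,3,1$ and renumber them $0,\dots,3$. Give the other two stages standard times. Then $\Phi$ prescribes the composite map of the chosen four.

We can write $S_n$ uniquely as a multiple of $\mathbf 1$ plus a linear combination of $A_1,A_2,A_3$ whose coefficients sum to $P_n$. When $\xi_n=0$, these three coefficients are linear coordinates for $(P_n,z_n)$. By (2) with $N_n=0$, a stage changes only the coefficient of its exit target.

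So the coefficients of $S_n$ are $Z_n,Z_{n+1},Z_{n+2}$ for a sequence $Z_0,\dots,Z_6$ of linear forms in $(P_4,z_4)$, where $Z_n$ belongs to $A_{n+2}$. The forms $Z_4,Z_5,Z_6$ are known. The prescribed map gives $Z_n=k\widehat Z_n$ for $n\le2$, with known $\widehat Z_n$ and a free scalar $k$. We must find $k$ and $Z_3$.

Every choice satisfies (2) modulo $\mathbf 1$. For a stage of type $i$, it remains to satisfy coordinate $i$:

$$
(S_{n+1})_i=(t_n-c_n)P_n+c_nP_{n+1},\qquad c_n=(A_{i+1})_i-t_n'. \tag{5}
$$

If the forms $P_n,P_{n+1}$ are independent, suitable times exist iff $(S_{n+1})_i$ lies in their span, and they are then unique. Using $(S_{n+1})_{i+1}=0$, we compute $(S_{n+1})_i$ modulo $P_{n+1}$. For $i=2,3$ it is a non-zero multiple of $Z_{n+3}$. For $i=1$ it is

$$
Q_n=(21+\nu_2)Z_{n+1}+(21+\nu_1)Z_{n+2}.
$$

With hats denoting division by $k$, the four conditions are

$$
\det(\widehat Q_0,\widehat P_0,P_1)=
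\det(\widehat Z_1,Z_2+Z_3,Z_4)=
\det(\widehat Z_2,Z_3+Z_4,Z_5)=
\det(Q_3,P_3,P_4)=0.
$$

They form a rational *linear* system in $k$ and the three coefficients of $Z_3$. It suffices to show that it is non-singular for the standard block.

There (5) gives $16Z_{n+3}=4Z_{n+1}+4Z_{n+2}-Z_n$. In a suitable basis, $Z_n=(4^{-n},2^{-n},(-2)^{-n})$. Hence $P_n,P_{n+1}$ are independent, and so are the triples $(Z_0,Z_3,Z_6)$ and $(Z_n,Z_{n+1},Z_{n+3})$. A solution $(k,Z)$ of the homogeneous system satisfies

$$
Z\in\langle Z_0,Z_3\rangle\cap\langle Z_3,Z_6\rangle\cap\langle Z_2,Z_5\rangle,
\qquad kZ_2+Z\in\langle Z_1,Z_4\rangle .
$$

The first condition gives $Z=0$, and the second then gives $k=0$. ∎

The next lemma shows that the Defender cannot gain by moving far from $z=0$. It is uniform in the size of the graph.

**Lemma 4.3.** *For every $r>0$ there is $\eta>0$ with the following property. Suppose that all stage times are within $\eta$ of the standard ones, and that $\nu_1,\nu_2$ and all fork times are at most $\eta$. Consider a safe strategy whose arrival vectors at each target $\tau$ are at most $A_\tau+\eta\mathbf 1$. If an eligible history enters a block with $w_0+g_0+2\xi_0\ge-\eta$, then*

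$$
0<P_6\le 1/4000,\qquad |z_6/P_6|<r.
$$

*Proof.* Take a sequence of counterexamples with $\eta\to0$. Let $\mathcal K$ be the compact set of all subsequential limits of slack vectors $(\xi,9+w,6+g)$ on edges entering stages $0$, $2$, or $4$ of their blocks.

Passing to further subsequences, every point of $\mathcal K$ extends to a solution of (3) for $n=0,1$, with $1=P_0\ge P_1\ge P_2\ge0$. Moreover, $S_2$ is $P_2$ times a convex combination of points of $\mathcal K$ and of their rotations $(6+g,\xi,9+w)$. The rotations come from forks.

Put $\Sigma_n=\xi_n+w_n+g_n$ and $\Xi=\xi_0+\xi_1+\xi_2$. Let $\Sigma^*$ be the maximum of $\xi+w+g$ on $\mathcal K$. Rotation preserves the sum of coordinates, so $\Sigma_2\le P_2\Sigma^*$. Adding the six inequalities (3) gives

$$
\Sigma_0\le3-9P_1-12P_2+\Sigma_2\le 3+P_2(\Sigma^*-21).
$$

At a maximizer, this implies $\Sigma^*\le3$. From (4), and from the last two inequalities of (3), we also get

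$$
\Sigma_0+3\Xi\le4\Sigma_2\le4P_2\Sigma^*,\qquad 28P_2\le4+\Xi-\Sigma_0. \tag{6}
$$

If $\Sigma^*>0$, a maximizer would satisfy $\Sigma^*+3\Xi\le(4+\Xi)\Sigma^*/7$. This is impossible because $\Sigma^*\le3$. So $\Sigma^*\le0$.

Let $\mathcal K_0$ consist of the points of $\mathcal K$ with $w+g+2\xi\ge0$. For such a point, (6) forces $\Xi=\Sigma_0=\Sigma_2=0$, and all six inequalities (3) are equalities. Hence $z_2=z_0/4$ and $P_2\le1/7$. Also $w_0=4-16P_1\le4$, so $6+g_0\ge2$.

Since $\Sigma_2=0$, only points of $\mathcal K_0$ and their rotations contribute to $S_2$. The rotations have first coordinate at least $2$, so $\xi_2=0$ excludes them. At a point of $\mathcal K_0$ maximizing $|z_0|$, we thus have $|z_0|/4=|z_2|\le|z_0|/7$.

So $\mathcal K_0$ contains only the point $\xi=0$, $z=0$, for which $P_2=1/16$. Applying this three times to a limit of the counterexamples gives $P_6=1/4096$ and $z_6=0$, a contradiction. ∎

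From now on we also use the coordinates $X=w-g$ and $Y=-(w+g)$. An affine function of $z$ is *normalized* if its coefficient of $Y$ is $-1$.

**Lemma 4.4.** *Suppose that the times of a block are close to the standard ones, $\nu$ is close to $0$, and $\ell$ is a normalized function close to $-Y$. Let $\ell'$ be the normalized function vanishing on the line $\Phi^{-1}(\{\ell=0\})$. Whenever $P_6>0$,*

$$
\ell(z_0)+b_0\xi_0+\Omega=b\,P_6\,\ell'(z_6/P_6)+b_6\xi_6. \tag{7}
$$

*Here $b_0>2$ and $0<2b_6<b<100$. The term $\Omega$ is a linear combination of $\xi_1,\dots,\xi_5$ and the entries of $N_0,\dots,N_5$, with positive coefficients bounded by an absolute constant.*

*Proof.* Solve (2) for $(P_n,z_n)$ in terms of $(P_{n+1},z_{n+1})$, $\xi_n$, $\xi_{n+1}$, and $N_n$, and substitute six times. This gives (7), with coefficients depending continuously on the data. For the standard data, they are found by adding three shifted copies of (4) with weights $1,4,16$ and retaining the terms $N_n$. We get $(b_0,b,b_6)=(4,64,16)$, and all coefficients of $\Omega$ are positive. ∎

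### 4.3 Encoding numbers by curves

For an odd integer $m$ and a small $\varepsilon>0$, define, in the coordinates $(X,Y)$,

$$
\Gamma(x)=(x^m,\varepsilon x^{m+1}),\qquad \Delta_\rho=\operatorname{diag}(\rho^m,\rho^{m+1}).
$$

The curve $\Gamma$ is the graph of a strictly convex $C^1$ function, and $\Gamma(\rho x)=\Delta_\rho\Gamma(x)$.

For a linear form $\omega$, put $E_\omega(z)=z/(1+\omega(z))$. Then $E_\omega E_{\omega'}=E_{\omega+\omega'}$ and $E_\omega H_k=H_kE_{k\omega}$. Also $\Lambda=E_{\omega_*}$, where $\omega_*=-(w+4g)/12$.

Let $U_b(X,Y)=(X+bY,Y)$. A *frame* is a map

$$
F=E_\omega U_b\operatorname{diag}(a,a'),\qquad a\ne0,\quad a'>0.
$$

Frames are exactly the projective maps that fix the origin and the line $Y=0$, and preserve the sides of that line near the origin. The *size* of $F$ is $|a|$, its *orientation* is the sign of $a$, and its *distortion* is $\|\omega\|+|b|$.

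Each port $D$ will have a rational frame $F$. Unless $D$ is a fork, it represents the number $x$ by the point $\Gamma_D(x)=F(\Gamma(x))$.

**Lemma 4.5.** *Let $F=\Lambda\Delta$, with $\Delta$ diagonal, and let $F'$ be another frame. Suppose both are rational and have the same orientation. For every $\eta>0$ and all sufficiently small rational $k>0$, there are rational frames*

$$
F=F_0,\ F_1,\ \dots,\ F_N=F'H_k
$$

*of decreasing sizes such that every $F_{n+1}F_n^{-1}$ is within $\eta$ of $\Phi_*$. Their distortions are at most the sum of those of $\Lambda$ and $F'$.*

*Proof.* Write $F'=\Lambda E_\omega U_b\Delta'$, and let $N$ be an integer nearest to $\log k/\log\kappa$. Approximating a geometric progression, choose rational diagonal maps $\Delta^{(0)}=\Delta,\dots,\Delta^{(N)}=\Delta'H_k$ whose successive quotients tend uniformly to $H_\kappa$ as $k\to0$. For $n\ge1$, put

$$
F_n=\Lambda\,E_{\kappa^{N-n}\omega}\,U_{nb/N}\,\Delta^{(n)} .
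$$

We have $E_{\omega'}H_\kappa E_{-\kappa\omega'}=H_\kappa$ for every $\omega'$. Since $b/N\to0$ and $\kappa^N\omega\to0$, the maps $\Lambda^{-1}F_{n+1}F_n^{-1}\Lambda$ tend uniformly to $H_\kappa$. The claims about size and distortion follow from the formula. ∎

By Lemma 4.2, these frames can be assigned to successive ports joined by blocks. We call this a *chain* from $F$ to $F'H_k$. The Defender traverses it in the opposite direction.

A fork carries the same number to two ports. For $0<j\le1$, put

$$
\Pi_j(w,g)=\frac{(3g/2,\ w-g/2)}{6+6j+g}.
$$

This is a frame of negative orientation and size $1/(4+4j)$. In the coordinate order $(s_i,s_{i+1},s_{i+2})$, a point $z$ of a port of type $i+1$ is $(6+g,0,9+w)$. The line joining it to the *centre* $(-6j,\,9+9j,\,6-3j)$ consists of the points

$$
\big(y,\ 9-\tfrac32y,\ 6+\tfrac12y\big)+(y+6j)\big(0,\Pi_j(z)\big),\qquad y\in\mathbb R. \tag{8}
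$$

Consider a fork $D$ of type $i$, linked to $D'$ of type $i$ and $D''$ of type $i+1$. We require their frames $F,F',F''$ to satisfy

$$
F=H_{\theta+6j}\Pi_jF'',\qquad F'=H_{6j}\Pi_jF''. \tag{9}
$$

We put $\Gamma_D=T_\theta F\Gamma$, where $T_\theta(w,g)=(w-5\theta/2,\ g-\theta/2)$. By (8) with $y=0$ and $y=\theta$, the slack vector $\Gamma_D(x)+\theta\mathbf 1$ is then a convex combination of $\Gamma_{D'}(x)$ and $\Gamma_{D''}(x)$, as long as the latter is near the origin. These three points lie on a line through the centre.

### 4.4 The patrolling graph

**Constants.** The frames used below have distortion bounded by an absolute constant. First fix a small $r>0$ such that, within this bound, the denominator of $E_\omega$ lies between $0.9$ and $1.1$ on the segment $|X|\le4r$, $Y=0$. Next fix a tolerance $\eta\ll r$, small enough for Lemmas 4.2–4.4 and for the numerical estimates below. Finally fix positive constants $\theta,a,\eta_0\ll\eta$. All these constants are rational and independent of the program.

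Now take a program with $\rho_0<1+\eta_0$. Every block that we specify will have a map within $\eta$ of $\Phi_*$.

**States.** Each state $p\ne\mathsf{gen}$ has a port $[p,i]$ for every $i\in\mathbb Z_6$. It has type $i$ and frame

$$
F^{(i)}=\Lambda\operatorname{diag}\big((-1)^{i-1}a,\ a\big).
$$

The six copies account for the changes of type and orientation at forks. The state $\mathsf{gen}$ has only the port $[\mathsf{gen},1]$, with frame $F_{\mathsf{gen}}=E_{-63\omega_*}H_{a_0}$ for a small $a_0>0$.

Each of these ports is the output of one block for each rule of its state. If $p$ is accepting, $[p,i]$ is also both the output and the input of an *accepting block*. Its map is the homothety with centre $\Gamma(1)$ and ratio $\kappa$, conjugated by $F^{(i)}$. This map is close to $\Phi_*$ because $a$ is small.

**Ordinary rules.** Consider $p\xrightarrow{\rho}(p',p'')$ at a port $[p,i]$ with frame $F_p$.

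1. Create a fork with $j=1$ and frame $F^{(i)}H_k$. Its two ports get the frames given by (9).
2. Add chains from $[p',i]$ and $[p'',i+1]$ to these two ports. They exist for small $k$.
3. Add a block with map $\Phi_*T_\theta^{-1}$ whose input is the fork. Its output has frame $F^{(i)}H_{\kappa k}$.
4. Add a chain from that output to $F_p\Delta_\rho^{-1}$, using $[p,i]$ as its final output.

Since $\Delta_\rho^{-1}=\operatorname{diag}(1,1/\rho)H_{\rho^{-m}}$ and $\rho>1$, the last chain exists for large $m$. The number $x$ at $[p,i]$ corresponds to $\rho x$ at all later ports of this construction.

**The loop rule.** For $\mathsf{gen}\xrightarrow{1/\rho_0}(\mathsf{gen},p'')$, put $R=64\rho_0^m$ and choose $j$ with $(\theta+6j)/(6j)=R$. Create the *loop fork*, whose port $D'$ is $[\mathsf{gen},1]$ itself. By (9), its frame is $H_RF_{\mathsf{gen}}$. For small $a_0$, we can add a chain from $[p'',2]$ to its other port.

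Then add the *loop block*, with input the loop fork, output $[\mathsf{gen},1]$, and map

$$
F_{\mathsf{gen}}\Delta_{\rho_0}(H_RF_{\mathsf{gen}})^{-1}T_\theta^{-1}
=\Phi_*\operatorname{diag}(1,\rho_0)\,E_{63\omega_*/R}\,T_\theta^{-1}.
$$

This is within $\eta$ of $\Phi_*$ for large $m$. We choose $k$, then $m$, and then $a_0$, so that all frames have size at most $r$.

**Arcs.** For a port $D$ whose frame has size $a_D$, consider the part $a_D|x|^m\le4r$ of its curve. Choose a rational $\varepsilon$ so small that each such part is the graph of a strictly convex $C^1$ function of $X$, and that the normalized function $\ell_{D,x}$ vanishing on its tangent at $x$ is within $\eta$ of $-Y$. This is possible because there are finitely many frames, and none depends on $\varepsilon$.

Let $J_D$ be this parameter interval, with two exceptions. For forks of ordinary rules, replace $4r$ by $2r$. For $[\mathsf{gen},1]$ and the loop fork, use the subinterval $[-2,2]$. Call $\Gamma_D(J_D)$ the *arc* of $D$, and put

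$$
f_D=\max_{x\in J_D}\ell_{D,x}.
$$

For small $a_0$ and $\varepsilon$, the following properties hold.

- **(P1)** At each fork, $J_D\subseteq J_{D'}\cap J_{D''}$.
- **(P2)** Every arc, except those of $[\mathsf{gen},1]$ and the loop fork, spans the strip $|X|\le r$.
- **(P3)** For a block with output $D$ and input $D'$, and for $\ell=\ell_{D,x}$ with $x\in J_D$, the function $\ell'$ of Lemma 4.4 is at most $f_{D'}$ on that strip.

For (P1), the sizes of $F'$ and $F''$ at a fork with $j=1$ are at most $4/3$ times that of $F$. At the loop fork, it suffices that $a_0$ is small. Property (P2) follows from the choice of $r$.

For (P3), first consider the loop block. There $\ell'=\ell_{D',x/\rho_0}\le f_{D'}$. In any other block, the input arc spans the strip. The map $\Phi$ sends its part in the strip into the convex part of the output curve or, for an accepting block, onto chords of that part. So $\ell'\le0$ on the input arc within the strip, which is equivalent to (P3).

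**The core.** Add five vertices $v_1,v_2,v_3,u_1,u_2$ with the following edges, where $\tau\in\{1,2\}$. Link $u_2$ to $[\mathsf{gen},1]$.

| Edges | Traversal times |
|---|---|
| $\tau\to v_\tau$ and $v_\tau\to\tau$ | $\nu_\tau$ |
| $v_\tau\to\tau+1$ | $7-\nu_\tau-2\nu_\tau^2/21$ |
| $3\to v_3$, $\ v_3\to u_1$, $\ u_1\to u_2$ | $\bar t_0$, $\ \bar t_1$, $\ \bar t_2$ |
| $v_3\to1$ | $7$ |
| $u_1\to3$ and $u_2\to1$ | $5$ |

Let $s^*=\Gamma_{[\mathsf{gen},1]}(1)$, a slack vector close to $(0,9,6)$. For a small rational $q>0$, define the remaining parameters by

$$
\begin{aligned}
q_2s^*+(1-q_2)(A_1-5\cdot\mathbf 1)-\bar t_2\mathbf 1&=(0,\beta_2,0),\\
q_1(0,\beta_2,0)+(1-q_1)(A_3-5\cdot\mathbf 1)-\bar t_1\mathbf 1&=(0,0,\beta_1),\\
q(0,0,\beta_1)+(1-q)(14,7,0)-\bar t_0\mathbf 1&=(14-\nu_1,\,7-\nu_2,\,0).
\end{aligned}\tag{10}
$$

The first line is a linear system for $q_2,\bar t_2,\beta_2$. The third gives $\bar t_0=q\beta_1$, $\nu_1=q(14+\beta_1)$, and $\nu_2=q(7+\beta_1)$. The second then gives $1-q_1=\beta_2/(\beta_2+7-7q)$ and the linear equation $\beta_1=(1-q_1)(7+\nu_1)$. So the solution is rational, and

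$$
(q_2,\bar t_2,\beta_2)\approx\big(\tfrac7{10},\tfrac{24}5,\tfrac{21}5\big),\qquad
(q_1,\bar t_1,\beta_1)\approx\big(\tfrac58,\tfrac{27}8,\tfrac{21}8\big).
$$

Finally, realize all blocks by Lemma 4.2 for this $\nu$, and delete the vertices not reachable from the targets. The resulting graph is strongly connected. It is computable from the program: the absolute constants are fixed once, and the requirements on the other parameters are decidable conditions over the reals, so suitable values can be found by search.

### 4.5 From winning sets to strategies

**Lemma 4.6.** *If the program has a winning set, then $\operatorname{Val}\le21$. If it has a finite winning set, there is a safe regular strategy.*

*Proof.* We define a self-supporting family. On every edge $e$ entering a target $\tau$, put $A_\tau-\mathit{tm}(e)\mathbf 1$, which is non-negative. On the edge leaving $\tau$, put $A_\tau$ with coordinate $\tau$ set to zero. On $v_3\to u_1$ and $u_1\to u_2$, put $(0,0,\beta_1)$ and $(0,\beta_2,0)$, respectively.

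At $v_\tau$, for $\tau=1,2$, returning to $\tau$ with probability $\nu_\tau/(21+\nu_\tau)$ gives equality in (1). At $v_3,u_1,u_2$, use (10).

For each $(p,x)$ in the winning set, choose acceptance or a rule witnessing its membership. At each port $D$ of $p$, put $\Gamma_D(x)$ on the edges entering the corresponding block. At the intermediate ports of that rule, put the points representing $\rho x$. Inside each block, put the vectors $S_n/P_n$ obtained from (2) with all $\xi_n$ and $N_n$ zero.

All represented numbers are at most $1$. So these vectors are near $(0,9,6)$, and the continuation probabilities $P_{n+1}/P_n$ are near $1/4$. Equations (2) and (8) give self-support at stages and forks. Lemma 2.2 completes the proof. ∎

### 4.6 From strategies to winning sets

Fix a safe strategy. All constants hidden in $O(\cdot)$ below are absolute, and $q$ is chosen small relative to them.

**Lemma 4.7.** *Every arrival vector at a target $\tau$ is at most $A_\tau$. On entering a port $D$, we have $f_D(z)+2\xi\le0$, or $f_D(z)+\xi/2\le0$ if $D$ is a fork. Moreover, some eligible history enters $[\mathsf{gen},1]$ with slack vector $s^*$.*

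*Proof.* Let $\delta\ge0$ be least such that every slack vector on $3\to v_3$ satisfies

$$
s_1\le14-\nu_1+\delta,\qquad s_2\le7-\nu_2+\delta.
$$

Every path from $3$ to $1$ takes time at least $7$, and every path from $3$ to $2$ takes at least $14-O(q)$. So $\delta=O(q)$. Steps 1–3 show that $\delta=0$.

*Step 1: arrivals at the targets.* Consider a departure from $\tau\in\{1,2\}$. Let $k$ be the probability of returning immediately from $v_\tau$. If $k<1$, let $y$ be the expected time from $\tau+1$ to $\tau$ on the other branch. Safety gives $2\nu_\tau k+(1-k)(7-2\nu_\tau^2/21+y)\le21$, that is,

$$
\frac{k}{1-k}\ \ge\ \frac{\nu_\tau}{21}+\frac{y-14-\nu_\tau}{21-2\nu_\tau}. \tag{11}
$$

Suppose that always $y\ge14+\nu_\tau-2\delta$. Then the expected number of returns before reaching $\tau+1$ is at least $\nu_\tau/21-\delta/10$. The expected time from $\tau$ to $\tau+1$ is therefore at least $7-\nu_\tau\delta/5$.

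The supposition holds for $\tau=2$ by the definition of $\delta$. It then holds for $\tau=1$, since every path from $2$ to $1$ passes through $3$. Consequently, all arrival vectors at targets are at most $A_\tau+2\delta\mathbf 1$, and those at target $1$ are at most $A_1+O(q\delta)\mathbf 1$. In particular, Lemma 4.3 applies.

*Step 2: the ports.* Let $\psi\ge0$ be least such that $f_D(z)+2\xi\le\psi$ whenever an eligible history enters a block with output $D$.

Consider a fork $D$ and $x\in J_D$. By (8) and (P1), one plane through the centre contains the tangents at $x$ to $\Gamma_{D'}$, $\Gamma_{D''}$, and $\Gamma_D+\theta\mathbf 1$. It is the zero set of an affine function $L$ close to $s_1+s_2+s_3-15$. This closeness is uniform in $j$, since the centre has coordinate sum $15$ and $s_{i+1}\ge9$.

In the coordinates of $D'$, the function $L$ is a linear combination of $\ell_{D',x}(z)$ and $\xi$, with both coefficients close to $1$. The same holds for $D''$, and for $L(s+\theta\mathbf 1)$ at $D$. Averaging by (1) gives

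$$
f_D(z)+\xi/2\le2\psi. \tag{12}
$$

Thus (12) holds at every port.

Now take a history entering a block with output $D$ and with $f_D(z_0)+2\xi_0\ge0$. The tangent functions are close to $w+g$, so Lemma 4.3 gives $0<P_6\le1/4000$ and $|z_6/P_6|<r$. Apply (7) to a tangent function attaining $f_D(z_0)$. By (P3), convexity, (12) at the input, and $N_n\ge-2\delta\mathbf 1$,

$$
f_D(z_0)+2\xi_0\le \tfrac{100}{4000}\cdot2\psi+O(\delta).
$$

Hence $\psi=O(\delta)$.

*Step 3: back to target $3$.* Define $\lambda\in\mathbb R^3$ by

$$
\lambda\cdot(s-s^*)=\ell_{[\mathsf{gen},1],1}(z)+\lambda_1\xi,\qquad
\lambda\cdot(A_1-5\cdot\mathbf 1)=\lambda\cdot s^*.
$$

Then $\lambda\approx(\frac14,1,1)$. On every edge leaving $u_2$, we have $\lambda\cdot s\le\lambda\cdot s^*+O(\delta)$. By (1) and (10),

$$
\lambda\cdot s\le\lambda_2\beta_2+O(\delta)\quad\text{on }u_1\to u_2. \tag{13}
$$

Define $\lambda'=(\mu,\lambda_2,\mu)$ by $\lambda'\cdot(A_3-5\cdot\mathbf 1)=\lambda_2\beta_2$. Then $\mu\approx0.088$, so $\lambda'\le\lambda$. Since slack is non-negative, the same argument gives

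$$
\lambda'\cdot s\le\mu\beta_1+O(\delta)\quad\text{on }v_3\to u_1. \tag{14}
$$

In particular, $s_1+s_2+s_3\le\beta_1+C\delta$ on this edge, for an absolute constant $C$.

Let $s'$ be a slack vector on $3\to v_3$. Let $q'$ be the probability of continuing to $u_1$, and let $s$ be the slack vector on that edge. Then

$$
0\le s'\le(1-q')(14,7,0)+q's-q\beta_1\mathbf 1+O(q\delta)\mathbf 1 .
$$

The third coordinate gives

$$
0\le q'(s_1+s_2)\le(q'-q)(\beta_1+C\delta)+O(q\delta). \tag{15}
$$

Thus $q'\ge q-O(q\delta)$. The first two coordinates give

$$
\begin{aligned}
s_1'&\le14-\nu_1-(q'-q)(14-\beta_1-C\delta)+O(q\delta),\\
s_2'&\le7-\nu_2-(q'-q)(7-\beta_1-C\delta)+O(q\delta).
\end{aligned}\tag{16}
$$

Hence $\delta=O(q\delta)$. As $q$ is small, $\delta=\psi=0$. This proves the first two claims.

*Step 4: the program must be started.* A safe strategy uses $v_2\to3$. Safety on that edge forces $s_2'\ge7-O(q)$ on the next one. By (16), $q'<1$ there, so the strategy also uses $v_3\to1$.

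From the start of $v_3\to1$, reaching target $3$ takes time $7$, plus the time from $1$ to $2$, plus the time from $2$ to $3$. By Step 1, each of the last two has expectation at least $7$. By safety, both have expectation exactly $7$. So at some departure from $2$ we have $k/(1-k)=\nu_2/21$, and (11) gives $y=14+\nu_2$. Some slack vector on $3\to v_3$ therefore has $s_2'=7-\nu_2$.

For this history, (16) gives $q'=q$. Then (15), together with $s_3'\ge0$ and (14), gives $s=(0,0,\beta_1)$. So (14) is tight.

The exit of $u_1$ has $s_2\le2<\bar t_1$, so the walk continues to $u_2$ with positive probability. On that edge $\lambda'\cdot s=\lambda_2\beta_2$. Since $\mu<\lambda_1,\lambda_3$, inequality (13) forces $s=(0,\beta_2,0)$, and (13) is tight as well.

The exit of $u_2$ has $s_3\le2<\bar t_2$, so the walk enters $[\mathsf{gen},1]$ with positive probability. There $\lambda\cdot s=\lambda\cdot s^*$. Together with $f_{[\mathsf{gen},1]}(z)+2\xi\le0$, this forces $\xi=0$ and, by strict convexity, $s=s^*$. ∎

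An eligible history entering a port $D$ is *exact at $x$* if its slack vector is $\Gamma_D(x)$, where $x>0$ is interior to $J_D$. At $[\mathsf{gen},1]$ and the loop fork we also require $x\le1$.

**Lemma 4.8.** *Suppose an eligible history is exact at $x$.*

*(i) If it enters a block, it reaches the input with positive probability. Every eligible extension through the block is exact at the corresponding number. This number is $\rho x$ if the block starts a rule with multiplier $\rho$, and $x$ otherwise.*

*(ii) If it enters an accepting block, then $x=1$.*

*(iii) If it enters a fork, both ports are entered next with positive probability, and all these extensions are exact at $x$.*

*Proof.* Consider a block with output $D$ and input $D'$. By Lemma 4.3, $P_6>0$ and $\bar z=z_6/P_6$ lies in the open strip $|X|<r$. Apply (7) to $\ell_{D,x}$. Its left side is $\Omega\ge0$, whereas (P3) and Lemma 4.7 give

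$$
P_6\ell'(\bar z)\le P_6f_{D'}(\bar z)\le-\xi_6/2 .
$$

So all $\xi_n$ and $N_n$ vanish, $f_{D'}(\bar z)=0$, and $\Phi(\bar z)=\Gamma_D(x)$.

For the loop block, this gives $\bar z=\Gamma_{D'}(x/\rho_0)$. For any other block, (P2) shows that $\bar z$ is an interior point of the input arc. An accepting block sends every such point except $\Gamma_D(1)$ to the interior of a chord, which proves (ii). In the remaining cases, the definition of $\Phi$ identifies the parameter of $\bar z$.

The individual extensions have $\xi=0$ and $f_{D'}(z)\le0$, and their mean is $\bar z$. By strict convexity, they all have $z=\bar z$. This proves (i).

At a fork, use the function $L$ from Step 2. It is non-positive on every eligible extension and has mean zero, so it vanishes on all of them. By Lemma 4.7 and strict convexity, each extension is exact at $x$. Coordinate $i$ has mean $\theta$, but it equals $0$ at $D'$ and is near $6$ at $D''$. So both ports have positive probability. ∎

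**Corollary 4.9.** *If the program has a winning set, then $\operatorname{Val}=21$. Otherwise $\operatorname{Val}>21$.*

*Proof.* If $\operatorname{Val}\le21$, take an optimal strategy. By Lemmas 4.7 and 4.8, the pairs $(p,x)$ for which some history entering a port of $p$ is exact at $x$ form a winning set. If $\operatorname{Val}<21$, Lemma 2.1 would make all slack coordinates positive, but $s^*$ has a zero coordinate. The remaining implication is Lemma 4.6. ∎

### 4.7 Proof of Theorem 4.1

To obtain unit times, multiply all times by a common denominator $Q$ and subdivide the edges. Slack only grows along a subdivided edge. So safe strategies correspond to $21Q$-safe strategies of the new graph, and regularity is preserved in both directions.

Choose multiplicatively independent rationals with $1<\rho_1,\rho_2<\rho_0<1+\eta_0$. They can be obtained by dividing suitable positive powers of $3$, $5$, and $7$ by powers of $2$.

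For each non-empty $S\subseteq\{0,1,2\}$, introduce an accepting state $\mathsf{chk}_S$ with the rules

$$
\mathsf{chk}_S\xrightarrow{\rho_i}(\mathsf{chk}_S,\mathsf{chk}_S),\qquad i\in S.
$$

Then $(\mathsf{chk}_S,x)$ wins iff $1/x$ is a product of non-negative powers of the $\rho_i$ with $i\in S$.

Let $\mathcal M$ be a deterministic two-counter machine with initial location $I_0$ and halting location $I_h$. Whether it halts from zero counters is $\Sigma^0_1$-complete [12]. Its locations become non-accepting states. The number

$$
x=\rho_0^{-n}\rho_1^{-c_1}\rho_2^{-c_2}
$$

represents counters $c_1,c_2$ and a budget of $n$ steps. A transition from $I$ to $I'$ that changes the counters by $(k_1,k_2)$, where $|k_1|+|k_2|\le1$, becomes the ordinary rule

$$
I\xrightarrow{\ \rho_0\rho_1^{-k_1}\rho_2^{-k_2}\ }(I',\mathsf{chk}_S).
$$

Here $S=\{0,1,2\}$, except that $i$ is omitted if the transition tests counter $i$ for zero. The checking branch wins iff $n\ge1$ and the transition is enabled.

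**Proof of (a).** Add the rules

$$
\mathsf{gen}\xrightarrow{1/\rho_0}(\mathsf{gen},I_0),\qquad
I_h\xrightarrow{\rho_0}(I_h,I_h),\qquad
I\xrightarrow{\rho_0}(\mathsf{chk}_{\{1,2\}},\mathsf{chk}_{\{1,2\}})\quad(I\ne I_h).
$$

The last rule wins exactly when the budget is $1$, and $I_h$ never wins. So, for $n\ge1$, the configuration $(I_0,\rho_0^{-n})$ wins iff $\mathcal M$ performs $n-1$ steps without reaching $I_h$. A winning set must contain all these configurations. By Corollary 4.9, the subdivided graph has $\operatorname{Val}\le21Q$ iff $\mathcal M$ does not halt. Membership in $\Pi^0_1$ was shown in Section 2.4.

**Proof of (b) and (c).** Add instead the rules

$$
\mathsf{gen}\xrightarrow{1/\rho_0}(\mathsf{gen},\mathsf{chk}_{\{0\}}),\qquad
\mathsf{gen}\xrightarrow{\rho_0}(I_0,I_0),\qquad
I_h\xrightarrow{\rho_0}(\mathsf{chk}_{\{0,1,2\}},\mathsf{chk}_{\{0,1,2\}}).
$$

Applying the loop rule forever gives a winning set, so $\operatorname{Val}=21Q$ for every $\mathcal M$. Now $(I_0,\rho_0^{-n})$ wins iff $\mathcal M$ halts within $n-1$ steps. If $\mathcal M$ halts, there is therefore a finite winning set, and Lemma 4.6 gives an optimal regular strategy.

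Conversely, suppose an optimal regular strategy has $N$ augmented vertices. We show that $\mathcal M$ halts within $N$ steps. The strategy is safe by Lemma 2.1. Let $h$ be the history supplied by Lemma 4.7, and consider its eligible extensions that visit no further target.

If one of them applies the second rule of $\mathsf{gen}$ after $n\le N$ applications of the loop rule, then $(I_0,\rho_0^{1-n})$ wins, and we are done.

Otherwise, Lemma 4.8 gives an extension that applies the loop rule $N+1$ times, moves to $\mathsf{chk}_{\{0\}}$, and continues until it enters an accepting block. The product of the multipliers along it is $1$. Choose a sequence of augmented vertices of positive probability that projects to this history. Two of its $N+1$ visits to the loop fork use the same augmented vertex.

Deleting the part between these two visits gives another eligible extension of $h$. It enters the accepting block with a product of multipliers that is a positive power of $\rho_0$. This contradicts Lemma 4.8.

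So an optimal regular strategy exists iff $\mathcal M$ halts. This proves (b) and the first part of (c). A computable bound on $N$ would let us decide halting by simulation, which proves the second part. ∎

## 5 Conclusion

For expected detection time, the third target is the point where exact synthesis breaks down. With two targets, a polynomial number of memory elements attains the optimum. With three, no algorithm can decide whether a given protection level is achievable, and no computable memory assignment is sufficient for all graphs that have a finite-memory optimum. In particular, the approximation by regular strategies in [9] cannot be strengthened to exact attainment.

Our construction relies on one-way edges, and we do not know whether undecidability persists in undirected graphs. The precise complexity of the two-target problem also remains open.
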